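# Newton and trust region steps in constant working storage for discrete-time optimal control problems with bounded sensitivities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Derivative calculations for a discrete-time optimal control (DTOC) problem with $N$ stages pass through the stages in both directions. With a fixed number of checkpoints, their cost is superlinear in $N$. We show that this trade-off can be avoided, in finite precision, when the dimensions are fixed. Let $n_y$ be the state dimension and $w$ the sum of the state and control dimensions. Suppose that the stage derivatives and the state-to-state Jacobians along the trajectory are bounded by $K$. The Jacobians may be singular and need not contract.

Our algorithms use $O(w^2)$ words of $O(\log(NKw/\varepsilon))$ bits besides their input and output. They compute the gradient to accuracy $\varepsilon$ with $2n_y+2$ evaluations of each stage. If the inverse Hessian is also bounded by $K$, they compute the Newton step with $O(w^2)$ evaluations of each stage. For radii between $1/K$ and $K$, a trust region step within $\varepsilon$ of the optimal model value costs a further logarithmic factor, including in the hard case.

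For the gradient we prove a matching lower bound. If $n_y\ge2$ and $M\ge cw^3$ words are available, the deterministic black-box complexity, in the worst case over problems and accuracies, is $\Theta(N\min\{n_y,\,1+\log N/\log M\})$ stage evaluations.

**Key words.** discrete-time optimal control, stagewise Newton's method, trust region method, checkpointing, time-space trade-off.

## 1 Introduction

Many planning problems, as well as the training of layered networks, take the form of the unconstrained DTOC problem

$$
\text{(P)}\qquad \min \sum_{i=1}^{N-1}L_i(y_i,x_i)+L_N(y_N),\qquad y_{i+1}=T_i(y_i,x_i),\quad y_1=\bar y_1 .
$$

Here $y_i\in R^{n_y}$, $x_i\in R^{n_x}$, $N\ge2$, and all functions are twice continuously differentiable. Eliminating the states leaves a function of $n=n_x(N-1)$ controls, with gradient $g$ and Hessian $H$. We write $w=n_x+n_y$, and $\|\cdot\|$ is the $l_2$ norm.

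Pantoja [13] computes the Newton step $-H^{-1}g$ in $O(N)$ operations. Coleman and Liao [3] build a trust region method on this procedure. Liao [10] extends it to the hard case of the subproblem

$$
\text{(SubP)}\qquad \phi^*=\min\{\phi(d):=g^Td+\tfrac12d^THd\ :\ \|d\|\le\Delta\}.
$$

These methods avoid forming $H$, but they store information for the whole horizon. The states are generated forward, the adjoints and Riccati matrices backward, and the step forward again. See [14] for a recent account of this cost.

The standard remedy is checkpointing. Griewank [6] computes $g$ with $O(\log N)$ stored states and $O(N\log N)$ stage evaluations. With a fixed number $s$ of stored states, his schedule takes on the order of $N^{1+1/s}$ evaluations, and this is optimal among checkpointing schedules [7]. Christianson [2] and Sternberg and Griewank [15] apply checkpointing to Pantoja's procedure.

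Two other remedies need special structure. If the Jacobians are invertible, the adjoints can be run forward [9], but rounding errors may then grow exponentially. If sensitivities decay at a uniform exponential rate, the horizon can be cut into overlapping windows [12].

In this paper we show that linear work and a fixed number of words can be had together, in finite precision and without such structure. The repetition factor that checkpointing needs grows with $N$. For general algorithms it stops growing at the order of the state dimension.

Section 2 gives the main tool, a method for solving a backward recursion in the forward direction. Section 3 applies it to (P), section 4 proves the lower bound, and section 5 contains concluding remarks. We first fix the model and state the results.

Let $K\ge2$, $0<\varepsilon\le1/2$ and $\Gamma=NKw/\varepsilon$. A *word* is a binary fixed-point number with $O(\log\Gamma)$ bits. An *operation* is an arithmetic operation, square root or comparison on words. The controls are read-only, and each component of the result is written once to a write-only output. Everything else is counted as storage.

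A *stage evaluation* takes $(i,y,x)$ and returns, as words, the values and the first and second derivatives of $T_i$ and $L_i$. It is deterministic, its results may be read until the next call, and its internal storage is not counted. The trajectory is the one produced by these evaluations.

We define $g$ and $H$ exactly from the returned derivatives. Put $A_i=\partial T_i/\partial y_i$ and $B_i=\partial T_i/\partial x_i$. Then

$$
p_N=(L_N)_{y},\qquad p_i=A_i^Tp_{i+1}+(L_i)_{y},\qquad g_i=B_i^Tp_{i+1}+(L_i)_{x}. \tag{1}
$$

Let $W_i$ be the Hessian of $L_i+p_{i+1}^TT_i$ in $(y_i,x_i)$, and let $W_N$ be that of $L_N$. Then

$$
d^THd=\sum_{i=1}^{N-1}\begin{bmatrix}z_i\\d_i\end{bmatrix}^TW_i\begin{bmatrix}z_i\\d_i\end{bmatrix}+z_N^TW_Nz_N,\qquad z_1=0,\quad z_{i+1}=A_iz_i+B_id_i. \tag{2}
$$

Our assumption is the following, with $K$ known to the algorithm.

**(A)** *Along the trajectory, every returned derivative entry has magnitude at most $K$, and $\|A_j\cdots A_i\|\le K$ for all $i\le j$.*

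This permits singular and marginally stable dynamics. Since only $\log K$ enters the word length, it also permits sensitivities that grow polynomially in $N$.

**Theorem 1.1** *Under (A), there are deterministic algorithms that use $O(w^2)$ words of storage and write the following vectors in stage order.*

a) *A vector within $\varepsilon$ of $g$. This takes at most $2n_y+2$ evaluations of each stage and $O(Nw^4)$ operations.*

b) *If $\|H^{-1}\|\le K$, a vector within $\varepsilon$ of $-H^{-1}g$. This takes $O(w^2)$ evaluations of each stage and $O(Nw^5)$ operations.*

c) *For any word $\Delta\in[1/K,K]$, a vector $d$ with $\|d\|\le\Delta$ and $\phi(d)\le\phi^*+\varepsilon$. This takes $O(w^2\log\Gamma)$ evaluations of each stage and $O(Nw^5\log\Gamma)$ operations. No further assumption on $H$ or $g$ is needed.*

**Theorem 1.2** *Let $n_y\ge2$ and $M\ge w$. Consider a deterministic algorithm that accesses (P) only through stage evaluations, uses $M$ words, and solves task (a) or (b) for all $K$ and $\varepsilon$. It may write its output in any order. In the worst case it makes*

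$$
\Omega\Big(N\min\Big\{n_y,\ 1+\frac{\log N}{\log M}\Big\}\Big)
$$

*stage evaluations. There is a constant $c$ such that, for $M\ge cw^3$, this order is attained for the gradient.*

## 2 Solving a backward recursion forward

A *source* is a deterministic procedure that generates a sequence. From its state at index $i$, one *visit* produces item $i$ and the state at index $i+1$. States can be copied, but a source cannot move backward. The simulation of (P) is a source with state $y_i$.

Sources can be composed. Suppose an algorithm visits each index of a source at most $\alpha$ times, and one complete run of that source evaluates each stage at most $\beta$ times. Then the algorithm evaluates each stage at most $\alpha\beta$ times, because repeated visits to an index do identical work. Operation counts multiply in the same way.

Suppose that a source supplies $(J_i,q_i)$ for the recursion

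$$
\text{(R)}\qquad v_i=J_iv_{i+1}+q_i,\quad a\le i\le b,\qquad J_b=0,\quad v_{b+1}=0 .
$$

Assume that there are at most $N$ indices. Put $\Phi_{ij}=J_i\cdots J_{j-1}$, with $\Phi_{ii}=I$.

We use two elementary facts. Let $\|\Phi_{ij}\|\le\kappa$ for all $i\le j$.

**(F1)** A sequence satisfying (R) with residuals of norm at most $\rho$ is within $N\kappa\rho$ of the solution at each index.

**(F2)** If each $J_i$ is perturbed by at most $\gamma$ in norm, the perturbed products have norm at most $\kappa(1+\kappa\gamma)^N$.

The first follows by unrolling (R). The second follows by expanding a product according to the positions of the perturbations.

**Theorem 2.1** *Let (R) have dimension $m$, and suppose that $\|\Phi_{ij}\|\le K$ and $\|v_i\|\le K$ throughout. Then there is a source for vectors $\hat v_i$ with $\|\hat v_i-v_i\|\le\varepsilon$. It stores two states of the given source and $O(m^2)$ words of $O(\log(NKm/\varepsilon))$ bits. A complete run visits each index of the given source at most $2m+1$ times and uses $O(Nm^4)$ further operations.*

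The idea is as follows. If the product of the $J_i$ over a stretch is tiny, looking ahead through that stretch determines $v$ at its left end. If the product is not tiny, one of its rows stays away from zero throughout the stretch. The component of $v_i$ along that row can then be advanced forward with a limited loss of digits. The other components satisfy a recursion of lower dimension.

Orthogonal decoupling of this kind is classical for boundary value problems [4]. What we need in addition is to nest the stretches, so that looking ahead at one level never triggers a look-ahead at another.

Put $\Lambda=10NKm$. Let $\theta$ be the largest power of two not exceeding $\varepsilon/\Lambda^4$, and let $\eta=\theta^2/\Lambda$. We write $[X]$ for a deterministic approximation of $X$ by words, with error at most $\eta$ in the Frobenius norm.

A *scan from $s$* starts with $P_s=I$, $h_s=0$ and computes

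$$
P_{i+1}=[P_iJ_i],\qquad h_{i+1}=[h_i+P_iq_i]. \tag{3}
$$

Here the exact values are rounded entrywise to a fixed grid. The scan stops at the first $e\ge s$ with $\|P_{e+1}\|_F\le\theta$. Since $J_b=0$, we have $e\le b$. A single row of (3) can be regenerated without the other rows.

The following algorithm is recursive in the dimension. In dimension zero it does nothing.

**Algorithm 1**

*Initialization.* Set $s=a$.

*Until $s>b$ do*

(i). Scan from $s$ to determine $e$. We call $[s,e]$ a *piece*.

(ii). If $e<b$, scan from $e+1$ and let $\tilde v$ be the final vector $h$ of that scan. Otherwise let $\tilde v=0$.

(iii). Return to the quantities of the first scan. Let $j$ index a longest row of $P_e$, and let $\alpha$ be component $j$ of $h_{e+1}+P_{e+1}\tilde v$. For $s\le i\le e$, let $\ell_i^T$ be row $j$ of $P_i$ and put

$$
\nu_i=\frac{\ell_i}{\|\ell_i\|},\qquad \sigma_i=\frac{\alpha-h_{i,j}}{\|\ell_i\|}.
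$$

Let $E_i$ be the orthonormal basis of $\ell_i^\perp$ given by the standard Householder reflection for $\ell_i$.

(iv). Define a recursion on $[s,e]$, of dimension one less, by

$$
J_i'=[E_i^TJ_iE_{i+1}],\qquad q_i'=[E_i^T(q_i+\sigma_{i+1}J_i\nu_{i+1})]\qquad(s\le i<e),
$$

$$
J_e'=0,\qquad q_e'=[E_e^T(q_e+J_e\tilde v)].
$$

(v). Apply Algorithm 1 to this recursion. As each $\hat v_i'$ is produced, output $\hat v_i=[\sigma_i\nu_i+E_i\hat v_i']$.

(vi). Set $s=e+1$.

*End*

**Proof of Theorem 2.1.** Put $K_k=K(1+1/m)^{m-k}$ and $\kappa=3K$, so that $K_k\le\kappa$. We prove the following claim by induction on $k$:

> If a recursion of dimension $k\le m$ has products and solution bounded by $K_k$, then the output errors of Algorithm 1 are at most $k\Lambda^4\theta/m$.

The case $k=0$ is empty, and $k=m$ gives the asserted accuracy.

*The component along $\nu_i$.* By (R) and (3), the vector $P_iv_i+h_i$ changes by at most $(\kappa+1)\eta$ in one step. Thus, throughout a scan,

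$$
\|v_s-P_iv_i-h_i\|\le\Lambda\eta=\theta^2. \tag{4}
$$

Applied to the second scan, this gives

$$
\|v_{e+1}-\tilde v\|\le\kappa\theta+\theta^2\le\Lambda\theta .
$$

Applied at the end of the first scan, it then gives $|\alpha-v_{s,j}|\le(\Lambda+1)\theta^2$. One more application yields

$$
|\ell_i^Tv_i-(\alpha-h_{i,j})|\le2\Lambda\theta^2,\qquad s\le i\le e .
$$

The stopping rule gives $\|P_e\|_F>\theta$, so $\|\ell_e\|\ge\theta/m$. Also $\|\ell_e^T-\ell_i^T\Phi_{ie}\|\le N\kappa\eta\le\theta^2$. Hence

$$
\|\ell_i\|\ge\frac{\theta/m-\theta^2}{\kappa}\ge\frac{\theta}{\Lambda},\qquad\text{and so}\qquad |\nu_i^Tv_i-\sigma_i|\le2\Lambda^2\theta. \tag{5}
$$

*Products in the reduced recursion.* Since $\ell_{i+1}^TE_{i+1}=0$, relations (3) and (5) give

$$
\|\nu_i^TJ_iE_{i+1}\|\le\eta/\|\ell_i\|\le\theta .
$$

Define $D_i=(E_iJ_i'-J_iE_{i+1})E_{i+1}^T$ for $s\le i<e$. Using $E_iE_i^T=I-\nu_i\nu_i^T$, we obtain

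$$
\|D_i\|\le\eta+\theta\le2\theta,\qquad (J_i+D_i)E_{i+1}=E_iJ_i' .
$$

So the products of the $J_i'$ are restrictions of products of the $J_i+D_i$, written in orthonormal bases. By (F2), their norms are at most

$$
K_k(1+2\kappa\theta)^N\le K_k(1+1/m)=K_{k-1}.
$$

*The solution of the reduced recursion.* Substitute $E_i^Tv_i$ into the recursion of step (iv). For $i<e$, the residual is at most $2\kappa\Lambda^2\theta+(\kappa+1)\eta$ by (5). For $i=e$, it is at most $\kappa\Lambda\theta+\eta$. Both bounds are at most $\Lambda^3\theta$.

By (F1), the exact solution $v'$ of the reduced recursion satisfies

$$
\|v_i'-E_i^Tv_i\|\le N\kappa\Lambda^3\theta=0.3\,\Lambda^4\theta/m. \tag{6}
$$

In particular $\|v_i'\|\le K_k+1/m\le K_{k-1}$, so the induction hypothesis applies. Combining it with (5) and (6) gives

$$
\|\hat v_i-v_i\|\le2\Lambda^2\theta+0.3\,\Lambda^4\theta/m+(k-1)\Lambda^4\theta/m+\eta\le k\Lambda^4\theta/m .
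$$

This proves the claim.

*Storage and work.* At output index $i$ there are $m$ nested current pieces, one at each level of the recursion. For each we keep a record containing $e$, $\alpha$, $q_e'$, $\ell_i$ and $h_{i,j}$. This is $O(m)$ words per level. We also keep the state of the given source at $i$.

Consider the recursion at any level. Its data at its last index are stored. At any other index, its data come from one visit to the given source, followed by the row update (3) and the formulas of step (iv) at each enclosing level. No scan at an enclosing level is needed, because the recursion lies within the current pieces of those levels. Each level costs $O(m^2)$ operations when the reflections are applied in factored form.

A scan works on one copy of the source state and of the enclosing records. It needs $O(m^2)$ words and $O(m^3)$ operations per index. Only one scan is active at a time.

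After writing $\hat v_i$, we discard the records of pieces ending at $i$. One visit advances the source and the remaining records. We then open new pieces at $i+1$, from the outermost missing level inward. This describes the algorithm as a source.

The scan in step (ii) covers exactly the next piece. Hence each index is scanned at most twice at each level, and it is visited once more to advance the output. This gives $2m+1$ visits and $O(m^4)$ operations per index.

Finally, all quantities are bounded by a fixed power of $\Lambda/\varepsilon$. So are the reciprocals of all divisors, by (5). The stated word length therefore suffices. $\square$

Back substitution is a recursion of the form (R), so the theorem applies to banded systems.

**Lemma 2.2** *Let $G$ be block tridiagonal, with at most $N$ diagonal blocks of order $m$. Suppose that a source supplies the block rows of $G$ and of a vector $b$, with entries bounded by $K$. The following tasks can be done with two states of that source and $O(m^2)$ words of $O(\log(NKm/\varepsilon))$ bits.*

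(i). *If $G$ is symmetric, answer "yes" whenever $G\succeq\varepsilon I$, and answer "yes" only if $G\succ0$. This takes one visit and $O(m^3)$ operations per index.*

(ii). *If $\|G^{-1}\|\le K$, generate a vector within $\varepsilon$ of $G^{-1}b$, in order. This takes $O(m)$ visits and $O(m^4)$ operations per index.*

**Proof.** For symmetric $G$, forward elimination starts with $S_1=G_{11}$, $\tilde b_1=b_1$ and computes

$$
S_{i+1}=G_{i+1,i+1}-G_{i,i+1}^TS_i^{-1}G_{i,i+1},\qquad \tilde b_{i+1}=b_{i+1}-G_{i,i+1}^TS_i^{-1}\tilde b_i .
$$

Suppose that each step is evaluated with error at most $\gamma$, preserving symmetry. The computed quantities are then exact for $G+E$ and a perturbed right-hand side. Here $E$ is block diagonal, $\|E\|\le\gamma$, and each block of $b$ changes by at most $\gamma$.

Dense Cholesky factorization is backward stable [8, Chapter 10]. It carries out such a step in $O(m^3)$ operations, with words of length logarithmic in $m$, the magnitudes, $\|S_i^{-1}\|$ and $1/\gamma$.

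For (i), eliminate in $G-(\varepsilon/2)I$ with $\gamma=\varepsilon/4$. Before inverting $S_i$, apply a shifted dense Cholesky test that accepts if $S_i\succeq(\varepsilon/4)I$ and accepts only if $S_i\succeq(\varepsilon/8)I$. Answer "no" at the first rejection.

If $G\succeq\varepsilon I$, each perturbed leading principal submatrix is at least $(\varepsilon/4)I$. So are its Schur complements, and every test accepts. Conversely, if every test accepts, then $G-(\varepsilon/2)I+E\succ0$, and hence $G\succ0$.

For (ii), pass to the normal equations and merge consecutive pairs of blocks. The new rows are generated by buffering a constant number of old rows. We may thus assume that $G$ is positive definite and block tridiagonal with blocks of order $2m$, and that $\|G\|$, $\|G^{-1}\|$ and $\|b\|$ are at most $C=(NKm)^{O(1)}$.

Take $\gamma\le1/(2C)$. Then $G+E$, its leading principal submatrices and the $S_i$ all have inverses bounded by $2C$. Elimination is a source for the back substitution (R), with

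$$
J_i=-S_i^{-1}G_{i,i+1},\qquad q_i=S_i^{-1}\tilde b_i .
$$

For any vector $u$, the vector $(\Phi_{1j}u,\ldots,\Phi_{j-1,j}u)$ solves the leading system of $G+E$ with $j-1$ blocks. Its right-hand side is zero except for the last block, which is $-G_{j-1,j}u$. Hence $\|\Phi_{ij}\|\le2C^2$. The solution, and therefore each $q_i$ and $\tilde b_i$, is also bounded by a polynomial in $C$ and $N$.

Choose $\gamma$, and the rounding error in $J_i$ and $q_i$, to be $\varepsilon/(CN)^c$ for a sufficiently large constant $c$. By (F1) and (F2), the rounded recursion still has polynomially bounded products, and its solution is within $\varepsilon/2$ of $G^{-1}b$. Apply Theorem 2.1 with tolerance $\varepsilon/(2\sqrt N)$. $\square$

## 3 Newton and trust region algorithms for DTOC problems

In this section, "polynomially bounded" means at most $\Gamma^{O(1)}$, and all tolerances are at least $\Gamma^{-O(1)}$.

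**Proof of Theorem 1.1(a).** The adjoint recursion in (1) has the form (R), with $J_i=A_i^T$ for $i<N$ and $m=n_y$. By (A), its products and solution are polynomially bounded. Theorem 2.1 generates the $p_i$ in increasing order, to any polynomially small error, with $2n_y+1$ evaluations of each stage. One more simulation, running alongside it, forms $g_i$ from $p_{i+1}$. $\square$

Pantoja's elimination runs backward. To obtain an elimination that runs forward, we replace the linearized dynamics by a penalty. Below, $D$ is a polynomially bounded diagonal matrix whose entries can be generated from their indices with $O(1)$ words and operations. We write $e_k$ for a coordinate vector of $R^n$.

**Lemma 3.1** *Assume (A), and let $\delta,\gamma\in(0,1)$ be tolerances. Each of the following procedures needs $O(w^2)$ words, $O(w^2)$ evaluations of each stage, and $O(Nw^5)$ operations.*

(i). *$\mathrm{test}(D)$ answers "yes" whenever $H+D\succeq\delta I$, and answers "yes" only if $H+D\succ0$.*

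(ii). *If $\|(H+D)^{-1}\|\le1/\delta$, then $\mathrm{solve}(D,b)$ generates, in stage order, a vector within $\gamma$ of $-(H+D)^{-1}b$. Here $b$ is a combination of $g$ and one $e_k$ with polynomially bounded coefficients.*

**Proof.** Treat $z_2,\ldots,z_N$ in (2) as free variables, and put $r_i=z_{i+1}-A_iz_i-B_id_i$. Add $d^TDd+\rho\|r\|^2$ to the quadratic form in (2). In the variables $(d_i,z_{i+1})$, the resulting matrix $G$ is block tridiagonal with blocks of order $w$.

The adjoint source and one further simulation generate its block rows, and those of $b$, to any polynomially small error. A complete run takes $O(w)$ evaluations of each stage and $O(Nw^4)$ operations.

By (A), the change of variables between $(d,z)$ and $(d,r)$ has polynomially bounded norm in both directions. In the variables $(d,r)$, the matrix becomes

$$
\begin{bmatrix}H+D&X\\X^T&Y+\rho I\end{bmatrix}. \tag{7}
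$$

Let $C$ be a polynomial bound, independent of $\rho$, on these two norms and on $\|X\|$ and $\|Y\|$.

If $G\succ0$, then (7) shows that $H+D\succ0$. Conversely, suppose that $H+D\succeq\delta I$ and $\rho\ge C+2C^2/\delta+1$. We have

$$
2|d^TXr|\le\tfrac\delta2\|d\|^2+\tfrac{2C^2}{\delta}\|r\|^2 .
$$

So (7) is at least $(\delta/2)I$, and $G\succeq4\beta I$ with $\beta=\delta/(8C^2)$. Generate a symmetric $\hat G$ with $\|\hat G-G\|\le\beta$, and apply Lemma 2.2(i) to $\hat G-\beta I$ with tolerance $\beta$. This proves (i).

For $\rho\ge2C$, the Schur complement of the lower block in (7) differs from $H+D$ by at most $2C^2/\rho$. Under the hypothesis of (ii), a sufficiently large but polynomially bounded $\rho$ therefore has two consequences. First, $G^{-1}$ is polynomially bounded. Second, the $d$-part of $-G^{-1}(b,0)$ is within $\gamma/3$ of $-(H+D)^{-1}b$.

Generate $G$ and $b$ accurately enough to change this solution by at most $\gamma/3$. Then apply Lemma 2.2(ii) with tolerance $\gamma/3$. It makes $O(w)$ visits per index, and the composition rule gives the stated costs. $\square$

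Theorem 1.1(b) is the case $D=0$, $b=g$, $\delta=1/K$.

We now turn to (SubP). Dividing $g$ by $\Delta$ and $\varepsilon$ by $\Delta^2$, and decreasing $\varepsilon$ if necessary, we may assume that $\Delta=1$ and $\varepsilon\le1/2$.

The search for the multiplier follows Moré and Sorensen [11]. In the hard case, Liao [10] applies inverse iteration to coordinate vectors, taken in turn. We find a suitable coordinate by bisection and add a small multiple of it to $g$. Random perturbations of $g$ are used for the same purpose in [1].

Let $C$ be a polynomially bounded integer with $\|H\|,\|g\|\le C$. Let $\delta$ be the largest power of two for which $\tau:=(2n+3)\delta\le\varepsilon/10$, and put $\gamma=\varepsilon/(18(C+1))$. Once $H'$ and $g'$ have been defined below, let

$$
d(\lambda)=-(H'+\lambda I)^{-1}g',
$$

and let $\hat d(\lambda)$ be the approximation given by Lemma 3.1(ii). Its squared norm is accumulated exactly as it is generated.

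**Algorithm 2**

*Step 1.* If $\mathrm{test}(0)$ answers "yes", put $\mu=0$, $H'=H+\delta I$ and $g'=g$. In that case, output $\hat d(0)$ and stop if $\|\hat d(0)\|\le1$, and otherwise go to Step 5.

*Step 2.* By bisection, find a multiple $\mu$ of $\delta$ in $[\delta,C+\delta]$ such that $\mathrm{test}(\mu I)$ answers "yes" and $\mathrm{test}((\mu-\delta)I)$ answers "no".

*Step 3.* Define

$$
D_k=(\mu+(2k+1)\delta)I-\tau\sum_{j\le k}e_je_j^T,\qquad0\le k\le n .
$$

By bisection, find $k$ such that $\mathrm{test}(D_{k-1})$ answers "yes" and $\mathrm{test}(D_k)$ answers "no".

*Step 4.* Put $H'=H+D_{k-1}+(\delta-\mu)I$ and $g'=g\pm2\tau e_k$. Choose the sign so that $\|\hat d(\mu)\|>1$.

*Step 5.* By bisection in $[\mu,\mu+2(C+1)]$, find $\lambda_-<\lambda_+$ such that

$$
\|\hat d(\lambda_-)\|>1\ge\|\hat d(\lambda_+)\|,\qquad\lambda_+-\lambda_-\le\gamma\delta^2/(C+1).
$$

Output $\hat d(\lambda_+)$.

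**Proof of Theorem 1.1(c).** We first check that the steps can be carried out. Bisection requires only opposite answers at the two endpoints. This holds in Step 2 because $H+(C+\delta)I\succeq\delta I$.

Let $\lambda_1$ be the smallest eigenvalue of $H$. Step 2 gives $0<\lambda_1+\mu<2\delta$. Since $D_0=(\mu+\delta)I$ and $D_n=(\mu-2\delta)I$, the endpoints in Step 3 also give opposite answers.

Put $Q=H'+\mu I=H+D_{k-1}+\delta I$. The positive answer in Step 3 gives $Q\succeq\delta I$. The negative answer shows that

$$
H+D_k-\delta I=Q-\tau e_ke_k^T
$$

is not positive semidefinite. Hence $\tau e_k^TQ^{-1}e_k>1$. By the triangle inequality, one of the two vectors $Q^{-1}(g\pm2\tau e_k)$ has norm greater than 2. So Step 4 has an admissible sign.

In either branch of Step 1, we have

$$
H'+\mu I\succeq\delta I,\qquad\|H'-H\|\le\tau,\qquad\|g'-g\|\le2\tau .
$$

Thus every call to solve meets the hypothesis of Lemma 3.1(ii). At the upper endpoint in Step 5 we have $\|d(\lambda)\|\le1/2$, so that bisection is valid too.

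On $\lambda\ge\mu$, the map $d(\lambda)$ has Lipschitz constant at most $(C+1)/\delta^2$. Therefore $\|d(\lambda_+)\|\ge1-2\gamma$.

Let $\phi'$ be the model defined by $g'$ and $H'$. The vector $d(\lambda_+)$ minimizes $\phi'(d)+\lambda_+\|d\|^2/2$ over $R^n$, and $\lambda_+\le3(C+1)$. It follows that

$$
\phi'(d(\lambda_+))\le\min_{\|d\|\le1}\phi'(d)+6(C+1)\gamma .
$$

If the algorithm stops in Step 1, the same inequality holds for $d(0)$, which is then the unconstrained minimizer of $\phi'$.

The output $\hat d$ is feasible and lies within $\gamma$ of the corresponding exact vector. On the ball of radius 2, the gradient of $\phi'$ has norm at most $3(C+1)$. On the unit ball, $|\phi-\phi'|\le5\tau/2$. Hence

$$
\phi(\hat d)\le\phi^*+5\tau+9(C+1)\gamma\le\phi^*+\varepsilon .
$$

There are $O(\log\Gamma)$ calls to test and solve, and only $O(1)$ words are kept between calls. The output is generated by repeating one of these calls. $\square$

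Whenever $\phi^*\le-2\varepsilon$, this step satisfies $\phi(d)\le\phi^*/2$. This is the fractional decrease condition used in [10, 11] for second-order convergence.

## 4 A lower bound

We construct a problem whose gradient depends on information from several distances into the future, with one state variable for each distance. The argument that converts a bound on bits into a bound on remembered values follows the encoding method of Dwork, Naor and Wee [5].

**Proof of Theorem 1.2.** Let $R$ be an integer equal to a sufficiently large constant times $M^3$, and put

$$
r=\min\{n_y-1,\ 1+\lfloor\log(N-1)/\log R\rfloor\}.
$$

We show that $r(N-1)/4$ evaluations are necessary, which implies the asserted bound. Since $r\le N$, we may assume that the algorithm always makes at most $N^2$ evaluations.

*The problems.* Let $U$ be the smallest power of two with $U\ge(Nw)^8$. Choose *labels*

$$
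c_2,\ldots,c_N\in\{0,1/U,\ldots,(U-1)/U\},
$$

and put $c_1=0$. Fix a smooth function $\chi$ that equals 1 near zero and vanishes outside $(-1/4,1/4)$.

For $1\le j\le r$, a *block of level $j$* is a set of the form $\{aR^{j-1}+1,\ldots,(a+1)R^{j-1}\}$, with $a$ a nonnegative integer, that is contained in $\{1,\ldots,N-1\}$.

The state is $(c,z^1,\ldots,z^r)$, initially zero, and the control is scalar. Put $a_{ij}=0$ if $R^{j-1}$ divides $i-1$, and $a_{ij}=1$ otherwise. The transition at stage $i$ is

$$
c\mapsto c_{i+1}\chi(U(c-c_i)),\qquad z^j\mapsto a_{ij}z^j+U^{1-j}x_i .
$$

The stage cost is

$$
L_i=\tfrac12x_i^2+\sum_{j=1}^r(1-a_{ij})\,c\,z^j ,
$$

with the control term omitted at $i=N$. Any additional states are held at zero. Any additional controls enter only through half their squares.

We differentiate at $x=0$. The first state component at stage $i$ is $c_i$. Assumption (A) holds with $K=2$, and $H=I$. Moreover,

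$$
g_i=\sum_jU^{1-j}c_{\beta_j(i)+1}, \tag{8}
$$

where $\beta_j(i)$ is the last stage of the level $j$ block containing $i$, and the sum is over levels for which that block exists.

Take $\varepsilon=U^{-r}/4$. An approximation of $g_i$, or of the Newton component $-g_i$, then determines every label in (8), as a digit in base $U$.

*Few labels can be held.* An *event* is a stage evaluation or the writing of one of these $N-1$ output components. An evaluation at stage $i<N$ *uses* $c_i$ if the multiple of $1/U$ nearest to its argument $c$ is $c_i$. In that case it also *produces* $c_{i+1}$. The answer to any other evaluation does not depend on the labels. An output *uses* the labels occurring in (8).

A label $c_i$, $i\ge2$, is *held* at a time between events if it is used after that time without first being produced after that time.

The storage, together with the results of the last evaluation, is described by $S=O(Mr\log U)$ bits. Put

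$$
m=\lceil2(S+2)/\log_2U\rceil=O(Mr).
$$

Since $r\le M$, our choice of $R$ ensures that $R\ge2rm$.

Suppose that $m$ labels are held at some time. Then all labels can be recovered from:

- the $S$ bits at that time;
- the indices of these $m$ labels and the positions of their first subsequent uses;
- the other $N-1-m$ labels.

To recover them, resume the computation. Each of the $m$ labels is read off at its designated event. Before that event, no evaluation uses it, so the answers at its stage are independent of the labels. When an evaluation produces a label, that label is already known. Either it was supplied, or it is one of the $m$ labels and its first use has already occurred. Thus every evaluation can be answered.

There are at most $N(N^2+N)\le N^4\le U^{1/2}$ choices for an index and a position. So the fraction of label vectors for which $m$ labels are held at some time is at most

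$$
2^SU^{-m/2}\le1/4 .
$$

The initial storage is fixed. The same argument therefore shows that the fraction for which some label is held initially is at most $N^4/U\le1/4$.

We may consequently fix a problem for which no label is held initially and fewer than $m$ are held at any time.

*Counting evaluations.* Call a block $\{\alpha,\ldots,\beta\}$ *fresh* at a given time if none of its outputs has been written and none of $c_{\alpha+1},\ldots,c_{\beta+1}$ is held. We claim that a fresh block of level $j$ receives at least

$$
C_j=R^{j-1}\sum_{k=0}^{j-1}(1-m/R)^k
$$

further evaluations.

The first output from the block uses $c_{\beta+1}$. This label is not held, so it must first be produced, by an evaluation that uses $c_\beta$. Continuing backward, every stage of the block must be evaluated before that first output. This accounts for $R^{j-1}$ evaluations and proves the claim for $j=1$.

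For $j>1$, consider the time just before that output. At least $R-m$ of the $R$ blocks of level $j-1$ inside the block are fresh, because their sets of labels are disjoint. By induction they receive at least $(R-m)C_{j-1}$ more evaluations. Since $C_j=R^{j-1}+(R-m)C_{j-1}$, the claim follows.

The inequality $R\ge2rm$ gives $C_r\ge rR^{r-1}/2$. Initially all blocks of level $r$ are fresh, and there are at least $(N-1)/(2R^{r-1})$ of them. The total is at least $r(N-1)/4$.

*Attainment.* Griewank [6] shows that $s$ checkpoints and $t$ repetitions suffice to reverse $\binom{s+t}{t}$ stages, with $O(t+1)$ evaluations per stage. Take

$$
s=\lfloor M^{2/3}\rfloor,\qquad t=\lceil3\log N/\log M\rceil .
$$

For $M\ge cw^3$ with $c$ large enough, these checkpoints fit in the available storage. If $t\le n_y$, then $t\le M^{1/3}$ and

$$
\binom{s+t}{t}\ge(1+s/t)^t\ge M^{t/3}\ge N .
$$

So checkpointing computes the gradient with $O(Nt)$ evaluations, and (F1) controls the rounding errors. If $t>n_y$, use Theorem 1.1(a). $\square$

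## 5 Concluding remarks

For fixed dimensions, and under the bounds in Theorem 1.1, the gradient and the Newton step need only linear work and a fixed number of words of logarithmic length. The trust region step needs the same storage and a logarithmic number of solves. For the gradient with $M\ge cw^3$, the better of checkpointing and Algorithm 1 is optimal in the worst case up to a constant factor.

Theorem 2.1 and Lemma 2.2 do not depend on the control setting. In particular, a system of fixed bandwidth with polynomially bounded entries and inverse can be solved to polynomially small error with linearly many word operations and $O(\log N)$ bits of working storage. This holds even if its rows can only be generated in order.

The results have limits. Assumption (A) allows exponentially growing sensitivities only at the cost of long words. The bound for the Newton step has a factor $w^2$ more arithmetic than Pantoja's procedure with full storage. The gradient algorithm improves on checkpointing only when the horizon is long relative to the state dimension and the storage, and we have made no numerical experiments.

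Finally, for the Newton step with $n_x=O(n_y)$ and very long horizons, our bounds leave a gap between $w$ and $w^2$ evaluations per stage. The second factor arises because the Hessian data depend on the adjoints. We do not know whether it is necessary.
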